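# A UNIVERSAL INVARIANCE PRINCIPLE FOR PERTURBED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $P_n$ be the empirical measure of $n$ independent observations with law $P$ on $\mathbb R^k$, and let $\mu*P_n$ be its perturbation by a probability measure with square integrable density $K$. For every $P$ and $n\ge2$ we couple the centered process $n^{1/2}\mu*(P_n-P)$ with a Gaussian process in a way that does not depend on the indexing class. For every class $\mathscr F\subset L^2(\mathbb R^k)$, the expected uniform error is at most $C\|K\|_{L^2}n^{-1/2}\log n$ times the expected supremum of white noise over $\mathscr F$. On the torus, for densities bounded above and below and kernels whose Fourier transform decays like a power greater than $k/2$, the factor at bandwidth $h$ improves to $C(\log n/(nh^k))^{1/2}$. This order is optimal for nonnegative kernels when $n^\delta\le nh^k\le n^{1-\delta}$. The results follow from a Gaussian coupling for sums of bounded independent vectors with arbitrary covariance which holds in all seminorms at once.

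AMS Subject Classifications: Primary: 60F17; Secondary: 60B12, 62G07.

invariance principles * perturbed empirical measures * Gaussian coupling * kernel density estimators

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent with law $P$ on $\mathbb R^k$, and write $P_n$ for the empirical measure of the first $n$ of them. A probability measure $\mu$ gives rise to the perturbed empirical measure $\tilde P_n:=\mu*P_n$. If $\mu$ has density $K_h:=h^{-k}K(\cdot/h)$, this is the kernel density estimator with bandwidth $h$. Put $\mu_x:=\mu*\delta_x$. Apart from a deterministic bias, the error of $\tilde P_n$ is described by

$$\nu_n(f):=n^{1/2}(\tilde P_n-\mu*P)(f)=n^{-1/2}\sum_{i\le n}\big(\mu_{X_i}(f)-\mathbb E\mu_{X_i}(f)\big).$$

We study only this centered process. A *Gaussian counterpart* of $\nu_n$ is a centered Gaussian process with the same covariance, defined on an extension of the probability space. The supremum norm over a class $\mathscr F$ is written $|\cdot|_{\mathscr F}$.

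Yukich (1989) obtained a weak invariance principle for $\tilde P_n$ over translation invariant Donsker classes, under regularity and bias conditions. He deduced it from the theorem of Dudley and Philipp (1983) for $P_n$; see also Yukich (1992) and van der Vaart (1994). Radulović and Wegkamp (2000, 2009) and Giné and Nickl (2008) later showed that the perturbed process can converge over pregaussian classes which are not Donsker. These are limit theorems for a fixed class.

Couplings with rates go back to Komlós, Major and Tusnády (1975). The extensions by Rio (1994), Koltchinskii (1994) and Cattaneo and Yu (2024) need entropy bounds and conditions on the variation or smoothness of the functions. For kernel estimators their rates deteriorate with the dimension. Chernozhukov, Chetverikov and Kato (2014) couple the supremum rather than the process. In couplings of Yurinskii type the norm is fixed in advance (see Cattaneo, Masini and Underwood, 2026).

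We show that for a perturbed process the coupling can be chosen once, for all classes together. Let $\mu$ have density $K\in L^2$, and let $W$ be white noise. For every $P$ and $n\ge2$ there is a Gaussian counterpart $G$ with

$$\mathbb E|\nu_n-G|_{\mathscr F}\le C\|K\|_{L^2}\frac{\log n}{\sqrt n}\,\mathbb E|W|_{\mathscr F}\qquad\text{for all }\mathscr F\subset L^2(\mathbb R^k),\tag{1.1}$$

where $C$ is absolute (Theorem 4.1). The class need not be bounded, Donsker or translation invariant, and no entropy condition is imposed. Theorem 4.2 treats the maximum over sample sizes, which appears in Yukich's principle.

Section 5 finds the best factor in (1.1) in the regular case. Suppose that $P$ has a density on the torus which is bounded above and below, and that $|\hat K(\xi)|=O(|\xi|^{-\gamma})$ with $\gamma>k/2$. Then the factor is at most of order

$$\varepsilon_n:=\big(\log n/(nh^k)\big)^{1/2}.$$

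If $K$ is a probability density and $n^\delta\le nh^k\le n^{1-\delta}$, no coupling achieves a smaller order. In this setting, for band-limited kernels, *every* seminorm of $\nu_n$ has the same mean as that of $G$, up to a factor $1+O(\varepsilon_n)$.

The main step is Theorem 3.1, on sums of bounded independent vectors. For the Euclidean norm, bounds of this kind are due to Eldan, Mikulincer and Zhai (2020), Bonis (2020) and Fang and Koike (2023), and in that norm some of them are sharper than ours by logarithmic factors. Ruan (2026) constructs one coupling for all coordinates. The preprint arXiv:2612.43060 gives two-sided Gaussian comparisons in convex order for conditionally log-concave summands.

From Bonis and from Fang and Koike we take the idea of following the Ornstein–Uhlenbeck flow, as in Otto and Villani (2000), and computing its velocity with an exchangeable pair. The use of symmetrization with a bound on the sample covariance is related to an argument of Radulović and Wegkamp (2009). Our additions are to estimate the velocity through operator norms, which treats all seminorms together, and to move the spectral components of each summand in decreasing order of variance, which allows an arbitrary covariance.

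We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|A\|$ for an operator norm, and

$$L:=1+\log n.$$

Constants $c,C>0$ are absolute unless stated otherwise.

**Definition 1.1.** Let $T$ be a subset of a separable real Hilbert space with isonormal process $Z$. Put $|x|_T:=\sup_{u\in T}|\langle u,x\rangle|$ and

$$w_p(T):=\Big\|\sup_{u\in T}|Z(u)|\Big\|_p,$$

the supremum being taken over a countable dense subset of $T$. For $\mathscr F\subset L^2(\mathbb R^k)$ we have $w_1(\mathscr F)=\mathbb E|W|_{\mathscr F}$.

## 2. Preliminary results

Four known facts will be used.

**Lemma 2.1.** *Let $U,U'$ be centered Gaussian vectors with $\operatorname{Cov}U\le\operatorname{Cov}U'$. Then $\|N(U)\|_p\le\|N(U')\|_p$ for every seminorm $N$ and $p\ge1$. In particular, $w_p(AT)\le\|A\|\,w_p(T)$ for every bounded operator $A$.*

**Proof.** Realize $U'$ as $U$ plus an independent centered Gaussian vector, and apply Jensen's inequality. □

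**Lemma 2.2** (Maurey and Pisier; see Pisier, 1986, Theorem 2.2). *Let $F:\mathbb R^m\to\mathbb R^m$ be odd and continuously differentiable, with $F$ and $F'$ of at most exponential growth. If $Z,Z'$ are independent standard Gaussian vectors, then for every seminorm $N$ and $p\ge1$,*

$$\|N(F(Z))\|_p\le\tfrac\pi2\|N(F'(Z)Z')\|_p.$$

**Lemma 2.3.** *Let $y_1,\dots,y_n$ be independent random vectors with $|y_i|\le r$, and let $q\ge L$. Then*

$$\Big\|\,\big\|\textstyle\sum_iy_iy_i^{\top}\big\|\,\Big\|_q\le C\Big(\big\|\sum_i\mathbb Ey_iy_i^{\top}\big\|+r^2q\Big).$$

**Proof.** Fix the $y_i$; they span a space of dimension at most $n$. For independent signs $\epsilon_i$, Rudelson's inequality (Rudelson, 1999; Rudelson and Vershynin, 2007) bounds the $L^q$ norm of $\|\sum\epsilon_iy_iy_i^\top\|$ by $Cq^{1/2}r\|\sum y_iy_i^\top\|^{1/2}$. By symmetrization, the quantity $x$ to be estimated therefore satisfies $x\le\|\sum\mathbb Ey_iy_i^\top\|+Cr(qx)^{1/2}$. □

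**Lemma 2.4** (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1). *Let $Y_s$, $0\le s\le1$, be random vectors in $\mathbb R^m$ whose laws are weakly continuous in $s$. Suppose that a Borel field $b$ satisfies $\int_0^1\mathbb E|b_s(Y_s)|^2ds<\infty$ and*

$$\tfrac{d}{ds}\mathbb E\psi(Y_s)=\mathbb E\langle b_s(Y_s),\nabla\psi(Y_s)\rangle,\qquad 0<s<1,\quad\psi\in C_c^\infty.$$

*Then there is a random path $(y_s)$ such that $y_s$ has the law of $Y_s$ for each $s$, and $y_1-y_0=\int_0^1b_s(y_s)\,ds$.*

## 3. Gaussian coupling in every seminorm

Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a separable real Hilbert space $H$, with $|\xi_i|\le\beta$. Let $\Sigma$ be the covariance operator of $S:=\sum_i\xi_i$. Given $t>0$, let $\Pi_0$ be the spectral projection of $\Sigma$ on $[0,4t)$, and for $j\ge1$ let $\Pi_j$ be the one on $[4^jt,4^{j+1}t)$.

**Theorem 3.1.** *Fix $t\ge\beta^2L$. On an extension of the probability space there is a centered Gaussian vector $G$ with covariance $\Sigma$ such that, for all $T\subset H$ and $1\le p\le L$,*

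$$\big\||S-G|_T\big\|_p\le C\Big(t^{1/2}w_p(T)+\frac{\beta^2L}{t^{1/2}}\sum_jw_p(\Pi_jT)\Big).\tag{3.1}$$

**Corollary 3.2.** (i) *Let $J:=1+\log_+(\|\Sigma\|/(\beta^2L))$, so that $J\le L$. One can choose $G$ so that, for all $T\subset H$ and $1\le p\le L$,*

$$\big\||S-G|_T\big\|_p\le C\beta(LJ)^{1/2}w_p(T).$$

(ii) *If $H=\mathbb R^m$ and $\Sigma=I$, one can choose $G$ so that, for every seminorm $N$ and $1\le p\le L$,*

$$\|N(S-G)\|_p\le C\beta L^{1/2}\|N(G)\|_p.$$

**Proof.** Since $\|\Sigma\|\le n\beta^2$, we have $J\le L$. For (i) take $t=\beta^2LJ$. At most $J$ of the $\Pi_j$ are nonzero, and $w_p(\Pi_jT)\le w_p(T)$. For (ii) take $t=\beta^2L$; only one $\Pi_j$ is nonzero. □

For example, consider the normalized sum of $n$ independent centered isotropic vectors of length $O(m^{1/2})$ in $\mathbb R^m$. It is Gaussian in all norms at once, with relative error $O((m\log n/n)^{1/2})$.

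### Proof of Theorem 3.1

Assume first that $H=\mathbb R^m$ and that $T$ is finite. As $\|\Sigma\|\le nt$, at most $L$ of the $\Pi_j$ are nonzero. Put $\lambda_j:=4^jt$ and $\Lambda:=\sum_j\lambda_j\Pi_j$, so that $\Sigma\le4\Lambda$. For $0\le s\le1$ define

$$\alpha:=(1-s)^{1/2},\qquad\Gamma:=s\Sigma+tI,\qquad c_j:=\max(s\lambda_j,t).$$

The operators $\Sigma,\Lambda,\Gamma,\Pi_j$ commute, the $c_j$ are nondecreasing, and $\Gamma\ge c_j$ on the range of $\Pi_j$.

Let $Z$ be a standard Gaussian vector and let $\xi_i'$ be a copy of $\xi_i$, all independent of one another and of the $\xi_i$. Put

$$D_i:=\xi_i'-\xi_i,\qquad Y_s:=\alpha S+\Gamma^{1/2}Z.$$

Thus $Y_0=S+t^{1/2}Z$, while $Y_1$ is Gaussian with covariance $\Sigma+tI$.

Fix $0<s<1$. For $0\le\tau\le1$ let $\Pi_{j\tau}:=\tau\Pi_j+\sum_{l>j}\Pi_l$. For $d,z\in\mathbb R^m$ set

$$a_{j\tau}:=\langle\Gamma^{-1/2}\Pi_{j\tau}d,z\rangle,\qquad b_{j\tau}:=|\Gamma^{-1/2}\Pi_{j\tau}d|^2,$$

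$$\Omega(a,b):=\alpha^{-1}\big[(1+\alpha a-\alpha^2b)e^{\alpha a-\alpha^2b/2}-1\big],$$

$$\omega_j(d,z):=\int_0^1\Omega(a_{j\tau},b_{j\tau})\,d\tau,\qquad v(d,z):=\sum_j\omega_j(d,z)\,\Pi_jd.$$

**Lemma 3.3.** *Let $V_s:=\frac12\sum_iv(D_i,Z)-\Sigma\Gamma^{-1/2}Z$. For $\psi\in C_c^\infty$,*

$$\tfrac d{ds}\mathbb E\psi(Y_s)=-\tfrac12\mathbb E\langle V_s,\nabla\psi(Y_s)\rangle.$$

**Proof.** Differentiating $Y_s$ gives

$$\tfrac d{ds}\mathbb E\psi(Y_s)=-\tfrac1{2\alpha}\mathbb E\langle S,\nabla\psi(Y_s)\rangle+\tfrac12\mathbb E\langle\Sigma\Gamma^{-1/2}Z,\nabla\psi(Y_s)\rangle.\tag{3.2}$$

The vector $\xi_i'$ is centered and independent of $Y_s$. Exchanging $\xi_i$ with $\xi_i'$ turns $(D_i,Y_s)$ into $(-D_i,Y_s+\alpha D_i)$. Hence

$$\mathbb E\langle\xi_i,\nabla\psi(Y_s)\rangle=\tfrac12\mathbb E\langle D_i,\nabla\psi(Y_s+\alpha D_i)-\nabla\psi(Y_s)\rangle.\tag{3.3}$$

Fix $y,d\in\mathbb R^m$, and put $Y:=y+\Gamma^{1/2}Z$ and $\Phi(\theta):=\mathbb E\psi(Y+\theta d)$. Move from $Y$ to $Y+\theta d$ one spectral block at a time, beginning with the largest $j$. This gives

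$$\begin{aligned}\Phi(\theta)-\Phi(0)&=\sum_j\int_0^1\theta\,\mathbb E\langle\Pi_jd,\nabla\psi(Y+\theta\Pi_{j\tau}d)\rangle\,d\tau\\&=\sum_j\int_0^1\theta\,\mathbb E\big[\langle\Pi_jd,\nabla\psi(Y)\rangle\,e^{\theta a_{j\tau}-\theta^2b_{j\tau}/2}\big]\,d\tau,\end{aligned}$$

by the formula for a shifted Gaussian density, with $z=Z$. Differentiation in $\theta$ yields

$$\Phi'(\alpha)-\Phi'(0)=\alpha\,\mathbb E\langle v(d,Z),\nabla\psi(Y)\rangle.$$

Apply this conditionally with $y=\alpha S$ and $d=D_i$. The right side of (3.3) becomes $\frac\alpha2\mathbb E\langle v(D_i,Z),\nabla\psi(Y_s)\rangle$. Sum over $i$ and insert the result in (3.2). □

We next separate the fluctuation of $V_s$ from its mean over the $D_i$. Let $\mathbb E_D$ denote expectation over the $D_i$ with $Z$ fixed. Write $a_{ij\tau},b_{ij\tau},\omega_{ij}$ for the quantities above when $d=D_i$. Put

$$\Theta(a,b):=\tfrac12\big(\Omega(a,b)-\Omega(-a,b)\big)-2a,\qquad F_j(z):=\sum_i\Pi_jD_i\int_0^1\Theta(a_{ij\tau},b_{ij\tau})\,d\tau.$$

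We have $\sum_i\mathbb ED_iD_i^\top=2\Sigma$, and $\Pi_j\Sigma\Pi_l=0$ for $l\ne j$. Therefore, at $z=Z$,

$$\tfrac12\,\mathbb E_D\sum_{i,j}\Pi_jD_i\int_0^12a_{ij\tau}\,d\tau=\sum_j\Pi_j\Sigma\Big(\Pi_j+2\sum_{l>j}\Pi_l\Big)\Gamma^{-1/2}Z=\Sigma\Gamma^{-1/2}Z.$$

Each $D_i$ is symmetric, so only the part of $\Omega$ that is odd in $a$ contributes to $\mathbb E_Dv(D_i,Z)$. It follows that

$$2V_s=\sum_i\big(v(D_i,Z)-\mathbb E_Dv(D_i,Z)\big)+\sum_j\mathbb E_DF_j(Z).\tag{3.4}$$

Note that $b_{ij\tau}\le4\beta^2/c_j\le4$. For $0\le b\le4$, uniformly in $\alpha$,

$$|\Omega(a,b)|\le C(|a|+b)e^{2|a|},\qquad|\partial_a\Theta(a,b)|\le C(a^2+b)e^{2|a|}.\tag{3.5}$$

The first bound is the mean value theorem for $\theta\mapsto(1+\theta a-\theta^2b)e^{\theta a-\theta^2b/2}$ on $[0,\alpha]$. The second follows from

$$\partial_a\Theta=e^{-\alpha^2b/2}\big[(2-\alpha^2b)\cosh(\alpha a)+\alpha a\sinh(\alpha a)\big]-2.$$

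Three random quantities control both terms of (3.4). With $\zeta_{il}:=\langle\Gamma^{-1/2}\Pi_lD_i,Z\rangle$, let

$$\rho:=\beta+\max_i\Big(\sum_lc_l\zeta_{il}^2\Big)^{1/2}+\max_{i,j}c_j^{1/2}\Big|\sum_{l>j}\zeta_{il}\Big|,$$

$$\mathcal E:=\exp(2\rho/t^{1/2}),\qquad\Xi:=\Big\|\sum_i\Lambda^{-1/2}D_iD_i^\top\Lambda^{-1/2}\Big\|.$$

Then $|a_{ij\tau}|\le\rho c_j^{-1/2}$ and $e^{2|a_{ij\tau}|}\le\mathcal E$.

**Lemma 3.4.** $\|\rho\|_{8L}\le C\beta L^{1/2}$, $\ \|\mathcal E\|_{8L}\le C$, *and* $\|\Xi\|_{8L}\le C$.

**Proof.** Condition on the $D_i$. Each expression under a maximum in the definition of $\rho$ is a $2\beta$-Lipschitz function of $Z$ with mean at most $2\beta$. There are at most $n(1+L)\le e^{2L}$ of them. Gaussian concentration gives

$$\Pr\{\rho>C\beta L^{1/2}+\beta x\}\le e^{-cx^2},\qquad x\ge0.$$

This proves the first bound. Since $t\ge\beta^2L$, it also gives $\mathbb E\exp(16L\rho/t^{1/2})\le e^{CL}$, which is the second.

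For the third, apply Lemma 2.3 to $y_i=\Lambda^{-1/2}D_i$. Here $|y_i|^2\le4/L$ and $\|\sum\mathbb Ey_iy_i^\top\|\le8$. □

**Lemma 3.5.** *For $1\le p\le L$,*

$$\big\||V_s|_T\big\|_p\le\frac{C\beta L^{1/2}}{s^{1/2}}\,w_p(T)+C\beta^2L\sum_j\frac{\lambda_j^{1/2}}{s^{1/2}c_j}\,w_p(\Pi_jT).$$

**Proof.** Consider the first sum in (3.4), and write $v_i:=v(D_i,Z)$. Given $Z$, the $v_i$ are independent. By symmetrization we may replace the sum, at the cost of a constant factor, by $\sum_ig_iv_i$ with independent standard normal $g_i$. By Lemma 2.1, applied conditionally, its contribution is at most

$$C\,\Big\|\,\big\|\textstyle\sum_iv_iv_i^\top\big\|^{1/2}\Big\|_p\,w_p(T).\tag{3.6}$$

For a unit vector $u$, the Cauchy–Schwarz inequality in $j$ gives

$$\sum_i\langle u,v_i\rangle^2\le\sum_i\Big(\sum_j\frac{\langle\Pi_ju,D_i\rangle^2}{\lambda_j}\Big)\Big(\sum_j\lambda_j\omega_{ij}^2\Big)\le\Xi\max_i\sum_j\lambda_j\omega_{ij}^2.$$

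Let $\eta_{il}:=c_l^{1/2}|\zeta_{il}|+|\Pi_lD_i|$, so that $\sum_l\eta_{il}^2\le C\rho^2$. Using $b_{ij\tau}\le2b_{ij\tau}^{1/2}$, we obtain

$$|a_{ij\tau}|+b_{ij\tau}\le2\sum_{l\ge j}c_l^{-1/2}\eta_{il}.$$

Now (3.5) and $c_l\ge s\lambda_l$ imply

$$(s\lambda_j)^{1/2}|\omega_{ij}|\le C\mathcal E\sum_{l\ge j}2^{j-l}\eta_{il}.$$

Convolution with a summable sequence is bounded on $\ell^2$. Hence $\sum_j\lambda_j\omega_{ij}^2\le C\mathcal E^2\rho^2/s$, and

$$\big\|\textstyle\sum_iv_iv_i^\top\big\|^{1/2}\le Cs^{-1/2}\,\Xi^{1/2}\mathcal E\rho.$$

By Hölder's inequality and Lemma 3.4, (3.6) is at most $C\beta(L/s)^{1/2}w_p(T)$.

For the second sum in (3.4), Jensen's inequality allows us to drop $\mathbb E_D$. Given the $D_i$, the function $F_j$ is odd and takes values in the range of $\Pi_j$. Lemmas 2.2 and 2.1 give

$$\big\||F_j(Z)|_T\big\|_p\le\tfrac\pi2\,\big\|\,\|F_j'(Z)\|\,\big\|_p\,w_p(\Pi_jT),$$

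where

$$F_j'(Z)=\int_0^1\sum_i\partial_a\Theta(a_{ij\tau},b_{ij\tau})\,(\Pi_jD_i)(\Gamma^{-1/2}\Pi_{j\tau}D_i)^\top d\tau.$$

By (3.5), the scalar coefficients are at most $C\mathcal E\rho^2/c_j$ in absolute value. For unit vectors $u,u'$,

$$\sum_i\langle u,\Pi_jD_i\rangle^2\le\lambda_j\Xi,\qquad\sum_i\langle u',\Gamma^{-1/2}\Pi_{j\tau}D_i\rangle^2\le\Xi/s,$$

the latter because $\Gamma\ge s\Lambda$. Thus, by the Cauchy–Schwarz inequality in $i$,

$$\|F_j'(Z)\|\le C\,\frac{\lambda_j^{1/2}}{s^{1/2}c_j}\,\Xi\,\mathcal E\rho^2.$$

Hölder's inequality and Lemma 3.4 finish the proof. □

We now complete the proof of Theorem 3.1. Let $b_s(y):=-\frac12\mathbb E[V_s\mid Y_s=y]$. Bayes' formula provides a jointly Borel version. Also $\sup_s\mathbb E|V_s|^2<\infty$, by (3.5) and $\Gamma\ge tI$. So Lemmas 3.3 and 2.4 give a path $(y_s)$, which depends on neither $T$ nor $p$. By the inequalities of Minkowski and Jensen,

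$$\big\||y_1-y_0|_T\big\|_p\le\tfrac12\int_0^1\big\||V_s|_T\big\|_p\,ds.$$

Splitting the range of integration at $s=t/\lambda_j$ shows that

$$\int_0^1\frac{\lambda_j^{1/2}\,ds}{s^{1/2}\max(s\lambda_j,t)}\le\frac4{t^{1/2}}.$$

By Lemma 3.5, $\||y_1-y_0|_T\|_p$ is therefore bounded by the right side of (3.1).

Gluing couplings, we may realize $y_0=S+t^{1/2}Z_0$ and $y_1=G+t^{1/2}Z_1$. Here $Z_0,Z_1$ are standard Gaussian vectors and $G$ is Gaussian with covariance $\Sigma$. Replacing $y_0-y_1$ by $S-G$ costs at most $2t^{1/2}w_p(T)$. This proves (3.1) in finite dimension for finite $T$.

For general $H$, let $E_m$ project onto the first $m$ vectors of an eigenbasis of $\Sigma$, and couple $E_mS$ with a Gaussian vector $G_m$ as above. Since $E_m$ commutes with every $\Pi_j$, Lemma 2.1 shows that the right side of (3.1) is an upper bound for every $m$. Both marginal laws converge, so the laws of $(E_mS,G_m)$ have a weak limit point in $H\times H$. It satisfies (3.1) for finite $T$ by Fatou's lemma, and then for all $T$ by monotone convergence. Finally, $G$ is realized on an extension of the original space through its conditional law given $S$. □

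## 4. Invariance principles for perturbed empirical processes

Let $P$ and $\mu$ be probability measures on $\mathbb R^k$. Suppose that $Q$ is a $\sigma$-finite Borel measure such that, for $P$-almost every $x$,

$$\mu_x\ll Q,\qquad\varphi_x:=d\mu_x/dQ,\qquad\|\varphi_x\|_{L^2(Q)}\le\kappa.\tag{4.1}$$

Then $\mu_x(f)=\langle f,\varphi_x\rangle$, and $\nu_n$ is a random element of $L^2(Q)$. Widths in this section are computed in $L^2(Q)$.

If $\mu$ has density $K\in L^2$, then (4.1) holds for *every* $P$, with $Q$ equal to Lebesgue measure and $\kappa=\|K\|_{L^2}$. If $P$ and $\mu$ also have compact supports, $Q$ may be restricted to the sum of these supports. This restriction matters for translation invariant classes, whose width over all of $\mathbb R^k$ is typically infinite.

**Theorem 4.1.** *Assume (4.1). For each $n$ there is a Gaussian counterpart $G$ of $\nu_n$ such that, for all $\mathscr F\subset L^2(Q)$ and $1\le p\le L$,*

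$$\big\||\nu_n-G|_{\mathscr F}\big\|_p\le C\kappa Ln^{-1/2}\,w_p(\mathscr F).$$

*If $\mu*P\le MQ$, the factor $\kappa Ln^{-1/2}$ may be replaced by $\varepsilon(1+\log_+(M/\varepsilon^2))^{1/2}$, where $\varepsilon:=\kappa(L/n)^{1/2}$.*

**Proof.** Apply Corollary 3.2(i) to $\xi_i=n^{-1/2}(\varphi_{X_i}-\mathbb E\varphi_{X_i})$, with $\beta=2\kappa n^{-1/2}$. For the last assertion, Jensen's inequality gives $\operatorname{Var}\mu_{X_1}(f)\le\int f^2\,d(\mu*P)$, so that $\|\Sigma\|\le M$. □

The choice $p=L$ and Markov's inequality give a bound that holds, for each class, with probability at least $1-1/n$.

**Theorem 4.2.** *Assume (4.1). For each $n$ there are, on an extension of the probability space, independent centered Gaussian elements $Y_1,\dots,Y_n$ of $L^2(Q)$, each with the covariance of $\nu_n$, such that for all $\mathscr F\subset L^2(Q)$,*

$$\Big\|\max_{m\le n}\Big|m(\mu*P_m-\mu*P)-\sum_{j\le m}Y_j\Big|_{\mathscr F}\Big\|_L\le C\kappa L^2w_L(\mathscr F)\le C\kappa L^{5/2}w_1(\mathscr F).$$

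**Proof.** Let $r:=1+\lceil\log_2n\rceil$, and let $\mathcal I$ be the family of dyadic subintervals of $\{1,\dots,2^{r-1}\}$. Each integer in this range lies in $r$ members of $\mathcal I$. Each set $\{1,\dots,m\}$ is the disjoint union of a family $\mathcal I(m)$ of at most $r$ members. In $L^2(Q)\otimes\ell^2(\mathcal I)$ put

$$\xi_i:=(\varphi_{X_i}-\mathbb E\varphi_{X_i})\otimes\sum_{I\ni i}e_I,\qquad u_{m,f}:=f\otimes\sum_{I\in\mathcal I(m)}e_I.$$

Then $|\xi_i|\le2\kappa r^{1/2}$ and $\langle u_{m,f},S\rangle=m(\mu*P_m-\mu*P)(f)$.

Take $G$ from Corollary 3.2(i). The process $(m,f)\mapsto\langle u_{m,f},G\rangle$ is Gaussian with the covariance of these partial sums. Its increments in $m$ are the required $Y_j$.

For $T:=\{u_{m,f}:m\le n,\ f\in\mathscr F\}$, bounding the maximum over $m$ by an $\ell^L$ sum gives

$$w_L(T)\le n^{1/L}r^{1/2}w_L(\mathscr F)\le er^{1/2}w_L(\mathscr F).$$

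This proves the first inequality. The second is the Gaussian moment bound $w_L\le CL^{1/2}w_1$. □

Suppose, for example, that $\mu$ has density $K_{h_n}$ with $K\in L^2$, that $Q$ is Lebesgue measure, and that $nh_n^k/\log^5n\to\infty$. The error in Theorem 4.2 is then $o(n^{1/2})$ for every $P$ and every sequence of classes with bounded $w_1$. This is the step for which Yukich (1989, Proposition 4.1) needs the translates of $\mathscr F$ to form a Donsker class. The two other terms in his argument, the bias and the difference between the smoothed and unsmoothed Gaussian processes, do not involve the sample.

## 5. The optimal rate

In this section the observations lie in $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, and

$$P\text{ has a density with values in }[1/M,M].\tag{5.1}$$

The perturbation is the periodization of $K_h$, where $0<h\le1$ and $K\in L^1(\mathbb R^k)$ is real but may change sign. Its Fourier coefficients are $\hat K(h\ell)$, $\ell\in\mathbb Z^k$. Widths are computed in $L^2(\mathbb T^k)$. We take $n\ge2$, and $\varepsilon_n=(\log n/(nh^k))^{1/2}$ as before.

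**Theorem 5.1.** *Assume (5.1), and suppose that $|\hat K(\xi)|\le A(1+|\xi|)^{-\gamma}$ with $\gamma>k/2$. There is a Gaussian counterpart $G$ of $\nu_n$ such that, for all $\mathscr F\subset L^2(\mathbb T^k)$ and $1\le p\le L$,*

$$\big\||\nu_n-G|_{\mathscr F}\big\|_p\le C\varepsilon_n\,w_p(\mathscr F),$$

*where $C$ depends only on $k,M,A,\gamma$.*

**Proof.** Choose $\theta\in(0,1]$ such that $\gamma':=\gamma/(1+\theta)>k/2$. Let $H$ be the space of functions in $L^2(\mathbb T^k)$ with integral zero. On $H$ let $B$ be the Fourier multiplier $b(\ell):=(1+h|\ell|)^{-\gamma'}$, and let $R$ be the multiplier $\hat K(h\ell)/b(\ell)$. Then

$$R^*R\le A^2B^{2\theta}.$$

Define $\varphi_x\in H$ by $\langle u,\varphi_x\rangle=(Bu)(x)$, so that $|\varphi_x|^2=\sum_{\ell\ne0}b(\ell)^2\le Ch^{-k}$. Apply Theorem 3.1 to $\xi_i=n^{-1/2}(\varphi_{X_i}-\mathbb E\varphi_{X_i})$, with $\beta=C(nh^k)^{-1/2}$ and $t=\beta^2L$. Call the resulting Gaussian vector $G_0$. Since $\nu_n=RS$, the vector $G:=RG_0$ is a Gaussian counterpart of $\nu_n$. Regard $R$ as a map into $L^2(\mathbb T^k)$. Then (3.1) with $T=R^*\mathscr F$, together with Lemma 2.1, gives

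$$\big\||\nu_n-G|_{\mathscr F}\big\|_p\le C\varepsilon_n\Big(\|R\|+\sum_j\|R\Pi_j\|\Big)w_p(\mathscr F).\tag{5.2}$$

Now $\langle u,\Sigma u\rangle=\operatorname{Var}_P(Bu)$, and $Bu$ has integral zero. So (5.1) gives $M^{-1}B^2\le\Sigma\le MB^2$. The function $x^\theta$ is operator monotone, and therefore $R^*R\le A^2(M\Sigma)^\theta$. Consequently

$$\|R\Pi_j\|\le A(4^{j+1}Mt)^{\theta/2}.$$

For $j\ge1$ the projection $\Pi_j$ vanishes unless $4^jt\le M$, so these terms have a bounded geometric sum. Finally, $\|R\Pi_0\|\le\|R\|\le A$. The bracket in (5.2) is thus bounded. □

The rate, including the logarithm, cannot be improved for polynomial bandwidths, even by a coupling designed for the class.

**Theorem 5.2.** *Assume (5.1), let $K$ be a probability density, and let $0<\delta<1/2$. There are $c>0$ and $n_0$, depending only on $k,M,K,\delta$, with the following property. If $n\ge n_0$ and $n^\delta\le nh^k\le n^{1-\delta}$, there is a nonempty finite orthonormal class $\mathscr F$ such that every Gaussian counterpart $G$ of $\nu_n$ satisfies*

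$$\mathbb E|\nu_n-G|_{\mathscr F}\ge c\,\varepsilon_n\,w_1(\mathscr F).$$

### Applications

For band-limited kernels, which include the Fejér and Jackson probability densities, the error is small relative to the Gaussian counterpart itself.

**Corollary 5.3.** *Assume (5.1), and let $\hat K$ have compact support. There is a Gaussian counterpart $G$ such that, for every seminorm $N$ on the trigonometric polynomials and $1\le p\le L$,*

$$\|N(\nu_n-G)\|_p\le C\varepsilon_n\|N(G)\|_p.$$

*Here $C$ depends only on $k$, $M$ and the support of $\hat K$.*

**Proof.** Choose a real Schwartz function $K^0$ with $\hat K^0=1$ on the support of $\hat K$. Apply Theorem 5.1 to $K^0$, and convolve both processes with $K_h$. This produces $\nu_n$ and a Gaussian counterpart $G$.

Both lie in a fixed finite-dimensional space, on which $N=|\cdot|_{\mathscr F}$ for some class $\mathscr F$. For $f\in\mathscr F$ let $g_f$ be the function $x\mapsto\mu_x(f)$ minus its integral. The processes annihilate constants, so Theorem 5.1 gives

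$$\|N(\nu_n-G)\|_p\le C\varepsilon_nw_p(\{g_f:f\in\mathscr F\}).$$

The covariance of $G(f)$ and $G(f')$ is $\operatorname{Cov}_P(g_f,g_{f'})$. By (5.1) this quadratic form dominates $M^{-1}\langle g_f,g_{f'}\rangle$. By Lemma 2.1 the last width is at most $M^{1/2}\|N(G)\|_p$. □

Under these assumptions, if $nh^k/\log n\to\infty$, then $\mathbb EN(\nu_n)=(1+o(1))\mathbb EN(G)$ uniformly over all seminorms, including those that vary with $n$.

Next let $K$ be the standard normal density and let $1/n\le h\le1$. Write $\tilde f_n$ for the kernel estimator. We have $K_h=K_{h'}*K_{h'}$ with $h'=h/\sqrt2$. Apply Theorem 5.1 at bandwidth $h'$ to the class $\mathscr F$ of translates of the periodized $K_{h'}$. The translates by $x$ and $y$ are at $L^2$ distance at most $Ch^{-k/2}\min(1,|x-y|/h)$. Dudley's entropy bound and Gaussian concentration therefore give $w_L(\mathscr F)\le Ch^{-k/2}L^{1/2}$. Under (5.1) we obtain a Gaussian counterpart $G$ for which, with probability at least $1-1/n$,

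$$(nh^k)^{1/2}\sup_x\big|\tilde f_n(x)-\mathbb E\tilde f_n(x)-n^{-1/2}G(x)\big|\le C\,\frac{\log n}{(nh^k)^{1/2}},$$

with $C=C(k,M)$. This is the one-dimensional Komlós–Major–Tusnády rate, now in every dimension. The bound of Cattaneo and Yu (2024), obtained in a non-periodic setting, contains the further term $(nh^k)^{-1/k}(\log n)^{1/2}$. For arbitrary $P$ on $\mathbb R^k$ and $x$ in a fixed compact set, Theorem 4.1 gives the same inequality with $\log^{3/2}n$ in place of $\log n$.

### Proof of Theorem 5.2

Constants may now depend on $k,M,K,\delta$, and $n$ is large. Divide the torus into $m:=\lfloor1/h\rfloor^k$ equal cubes $I_j$, and let $\mathscr F$ consist of the functions $f_j:=m^{1/2}1_{I_j}$. Then $w_1(\mathscr F)\le C(\log n)^{1/2}$. Put

$$\lambda:=n/m\asymp nh^k,\qquad S_j:=\nu_n(f_j),\qquad G_j:=G(f_j),\qquad\Delta:=\max_j|S_j-G_j|.$$

It suffices to prove that $\mathbb E\Delta\ge c\lambda^{-1/2}\log n$. We shall detect the skewness of the $S_j$ through exponential moments.

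The functions $g_j(x):=\mu_x(f_j)$ are nonnegative and satisfy

$$\sum_jg_j=m^{1/2},\qquad\int g_j=m^{-1/2},\qquad\int g_j^2\le1.$$

A fixed ball carries half the mass of $K$. So at least half of $\int g_j$ comes from a set of measure at most $C/m$, and Hölder's inequality gives $\int g_j^3\ge cm^{1/2}$. By (5.1), $g_j(X_1)$ has variance at most $M$ and third central moment at least $cm^{1/2}$. The summands of $S_j$ are bounded by $\lambda^{-1/2}$.

Let $\theta:=c_0(\log n)^{1/2}$, where $c_0>0$ is small and will be fixed below. Since $\lambda\ge n^\delta$, both $\theta\lambda^{-1/2}$ and $\theta^3\lambda^{-1/2}$ tend to zero. The variances of $S_j$ and $G_j$ agree, so Taylor's formula gives

$$\log\mathbb Ee^{\theta S_j}-\log\mathbb Ee^{\theta G_j}\ge c\theta^3\lambda^{-1/2}-C\theta^4\lambda^{-1}\ge c\theta^3\lambda^{-1/2}.$$

Set $U:=\sum_je^{\theta S_j}$, and note that $\mathbb EU\ge m$. By convexity, $\sum_j(e^{\theta S_j}-e^{\theta G_j})\le\theta\Delta U$. Taking expectations, we obtain

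$$\mathbb E(\Delta U)\ge c\,\theta^2\lambda^{-1/2}\,\mathbb EU.\tag{5.3}$$

It remains to show that $U$ is rarely much larger than its mean. By Bernstein's inequality there is $b=b(M)$ such that

$$\Pr\Big\{\max_jS_j>b(\log n)^{1/2}\Big\}\le n^{-10}.$$

Require $c_0b\le\delta/8$. Outside this event $U$ equals

$$U':=\sum_j\min(e^{\theta S_j},n^{\delta/8}).$$

Because $\sum_jg_j=m^{1/2}$, changing one observation changes $U'$ by at most $2\theta n^{\delta/8}\lambda^{-1/2}$. Since $m\ge cn^\delta$, the bounded differences inequality gives

$$\Pr\{U'>\mathbb EU'+m\}\le\exp\big(-m/(2\theta^2n^{\delta/4})\big)\le n^{-10}.$$

Hence $\Pr\{U>2\mathbb EU\}\le2n^{-10}$.

Also $\|\Delta\|_4\le Cm\le Cn$, and $\|U\|_4\le me^{C\theta^2}\le mn$ if $c_0$ is small enough. Hölder's inequality now gives

$$\mathbb E(\Delta U)\le2\,\mathbb E\Delta\,\mathbb EU+Cmn^{-3}.$$

Comparing this with (5.3) and using $\mathbb EU\ge m$, we conclude that

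$$\mathbb E\Delta\ge c\theta^2\lambda^{-1/2}-Cn^{-3}\ge c\lambda^{-1/2}\log n.\qquad\square$$

Theorems 5.1 and 5.2 give matching orders in the regular case. For arbitrary $P$, the bound of Theorem 4.1 is larger by a factor $(\log n)^{1/2}$. We do not know whether this factor can be removed.
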